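# Nonlinearity Removal Under Post-Nonlinear Mixtures, One Channel at a Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In a post-nonlinear (PNL) mixture, each output of an unknown linear system passes through its own unknown distortion. Lyu and Fu proved that a null-space criterion removes these distortions up to affine maps, provided that the number of channels $M$ and the number of locally free components $\widetilde K$ satisfy $\widetilde K(\widetilde K+1)/2\ge M$. This note gives a short proof of their theorem. By counting unknowns, we obtain a differential operator that erases every channel except a chosen one, and this forces the chosen channel to be affine. No Khatri–Rao product, Kruskal rank or Vandermonde construction is needed. We also show that, when the latent support is open and at least two-dimensional, the bound on $M$ can be dropped and continuity can replace differentiability.

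## 1 Introduction

Unsupervised mixture learning seeks latent components from observations of their mixtures alone. The PNL model [1] describes the case where each sensor distorts a linear mixture in an unknown way. Once the distortions are undone, linear methods apply. The main theoretical question is therefore whether a learning criterion can be guaranteed to undo them.

Early guarantees relied on independent components [1], simplex-structured components [2, 3], or multiple views [4]. Lyu and Fu [5, Theorem 1] showed that the left null space of the mixing matrix can serve instead. Their proof treats all channels together, through the rank of a large structured matrix. We treat one channel at a time, with the following results.

**A Short Proof of the Identifiability Theorem.** Sec. 3.1 proves [5, Theorem 1] in full, in two short steps. Besides the chain rule and Fubini's theorem, it uses two facts: an underdetermined homogeneous linear system has a nonzero solution, and a nonzero polynomial is nonzero almost everywhere.

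**Identifiability With Many Channels.** Sec. 3.2 adds one step of Gaussian elimination, which weakens the dimension condition. For open supports, it also gives a second proof that takes no derivatives. The first proof does not depend on this part.

**Notations.** We write $[M]=\{1,\dots,M\}$ and $\partial_i=\partial/\partial s_i$. The vector $e_i$ is the $i$th coordinate vector. The $m$th *row* of $A$ is $a_m^\top=(a_{m1},\dots,a_{mK})$.

## 2 Background

### 2.1 Post-Nonlinear Mixture Model

The observations are

$$x=g(As),\qquad s\in\mathcal S\subseteq\mathbb R^K, \tag{1}$$

where $A\in\mathbb R^{M\times K}$ with $M>K$, and $g$ applies an invertible scalar function $g_m$ to the $m$th coordinate. In [5], the support $\mathcal S$ is an open domain. We assume throughout that it is nonempty and connected, and require openness only where stated.

Let $D=\dim\mathcal N(A^\top)\ge 1$. The criterion of [5] is

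$$
\begin{aligned}
\text{find }\ & Q\in\mathbb R^{M\times D}\ \text{ and invertible scalar functions } f_1,\dots,f_M\\
\text{s.t. }\ & Q^\top f(x)=0\ \text{ for all } x\in g(A\mathcal S),\\
& Q^\top Q=I,\ \text{ and no entry of } Q \text{ is zero},
\end{aligned}\tag{2}
$$

where $f$ also acts coordinatewise. This problem is almost surely feasible (Appendix A). With $h_m=f_m\circ g_m$, every solution satisfies

$$Q^\top h(As)=0\qquad\text{for all } s\in\mathcal S. \tag{3}$$

Equation (3) involves $h_m$ only on $I_m=\{a_m^\top s: s\in\mathcal S\}$, which is an interval because $\mathcal S$ is connected. As in [5], the goal is to show that $h_m$ is affine there.

### 2.2 Existing Proofs and Related Ideas

The proof in [5] collects the second derivatives of (3) into a linear system whose matrix is a Khatri–Rao product $Q^\top\odot B$. It determines the generic Kruskal rank of $B$ from a Vandermonde example, and then applies a rank lemma from [6] in two cases. The closest predecessor is [3, Theorem 2]. It handles a single equation, so it needs no Kruskal rank, but it still needs the Vandermonde example. Functional equations of this kind go back at least to Khatri and Rao [7].

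Our tools are classical. A function of the form $h_m(a_m^\top s)$ is called a ridge function, and Diaconis and Shahshahani [8] use constant-coefficient differential operators to annihilate such functions. Homogeneous polynomials vanishing on the directions are central to the density theory of ridge functions [9]. For uniqueness of ridge representations and the related interpolation problem, see Pinkus [10, 11]. Adding one point at a time to show that generic points impose independent conditions is folklore. The four-point cancellation in Sec. 3.2 is a standard device for equations of Pexider and Jensen type [12]. What this note contributes is the use of these tools to replace the rank analysis of (2).

## 3 Proposed Approach

A small example shows the idea. Suppose that

$$q_1h_1(s_1)+q_2h_2(s_2)+q_3h_3(\alpha s_1+\beta s_2)=0,\qquad q_3\alpha\beta\neq0 .$$

The operator $\partial_1\partial_2$ erases the first two terms and leaves $h_3''=0$. It does so because the form $z_1z_2$ vanishes at $(1,0)$ and $(0,1)$ but not at $(\alpha,\beta)$. In general, a count of unknowns supplies such a form.

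### 3.1 Provable Nonlinearity Removal

**Definition 1 (Locally Free Components).** The components $s_1,\dots,s_{\widetilde K}$ are *locally free* if, for each $s\in\mathcal S$ and each $i\le\widetilde K$, we have $s+te_i\in\mathcal S$ whenever $|t|$ is small enough.

In [5], this notion is phrased through conditional densities. Definition 1 is the property of the support that the proof there uses. It holds automatically under the open-domain assumption of [5], so it adds no hypothesis.

The definition also admits completely dependent components. For the open probability simplex, take $s_1+\dots+s_K$ as the last coordinate. The first $K-1$ components are then locally free. This change multiplies $A$ by a fixed invertible matrix, which preserves absolute continuity of its distribution.

**Theorem 1 (Nonlinearity Identification and Removal [5]).** *In the model (1), suppose that $\widetilde K$ components are locally free, that $A$ has an absolutely continuous joint distribution, and that*

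$$\frac{\widetilde K(\widetilde K+1)}{2}\ge M. \tag{4}$$

*Then, with probability one, every solution of (2) for which $h_1,\dots,h_M$ are twice differentiable satisfies*

$$h_m(t)=c_mt+d_m\quad\text{on } I_m,\qquad c_m\ne0,\qquad \text{for all } m\in[M].$$

**Proof.** Number the free components first, and fix $m\in[M]$. Consider quadratic forms on $\mathbb R^K$ of the shape

$$p(z)=\sum_{1\le i\le k\le\widetilde K}p_{ik}\,z_iz_k .$$

*Step 1: Almost surely, one of these forms satisfies*

$$p(a_j)=0\ \text{ for all } j\ne m,\qquad p(a_m)\neq0. \tag{5}$$

Give the rows $a_j$, $j\neq m$, arbitrary fixed values. The conditions $p(a_j)=0$ are $M-1$ homogeneous linear equations in the coefficients $p_{ik}$. By (4) there are at least $M$ coefficients, so a nonzero solution $p$ exists. A nonzero polynomial vanishes only on a Lebesgue null set, so this $p$ satisfies (5) for almost every value of $a_m$.

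By Fubini's theorem, the matrices $A$ for which (5) has no solution form a null set. (The set is Borel, since solvability of the linear system $p(a_j)=\delta_{jm}$ is decided by which minors vanish.) As $A$ has a density, this set has probability zero.

*Step 2: If (5) holds, then $h_m$ is affine with nonzero slope.*

Take any solution as in the theorem, and let $q$ be a column of $Q$. By (3),

$$F(s):=\sum_{j=1}^M q_j\,h_j(a_j^\top s)=0\qquad\text{on }\mathcal S.$$

By Definition 1, an identity that holds on $\mathcal S$ remains true on $\mathcal S$ after differentiation in a free component. Differentiating twice and using (5), we get

$$0=\sum_{i\le k\le \widetilde K}p_{ik}\,\partial_i\partial_kF(s)
=\sum_{j=1}^M q_j\,p(a_j)\,h_j''(a_j^\top s)
=q_m\,p(a_m)\,h_m''(a_m^\top s).$$

Since $q_m\,p(a_m)\neq0$, we have $h_m''=0$ on the interval $I_m$. Hence $h_m(t)=c_mt+d_m$ there.

Finally, $p(a_m)\neq0$ implies $a_{mi}\ne0$ for some $i\le\widetilde K$, so $I_m$ contains more than one point. The function $h_m=f_m\circ g_m$ is injective, and therefore $c_m\neq0$.

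The $M$ exceptional sets from Step 1 do not depend on the solution. Outside their union, the conclusion holds for all solutions and all channels. ∎

Taken over all $m$, statement (5) is equivalent to the matrix $B$ of [5] having full column rank. In the form (5), however, it follows directly from (4), with no example to construct and no determinant to verify.

### 3.2 Identifiability With Many Channels

The proof above uses only one column of $Q$. The other columns can be used to shorten the equation.

Fix $m$. The matrix $Q$ has rank $D$ and its $m$th row is nonzero, so this row belongs to a set of $D$ linearly independent rows. Solve (3) for the corresponding $D$ entries of $h(As)$. In particular, this gives constants $\lambda_j$ and an index set $J$ with

$$h_m(a_m^\top s)=\sum_{j\in J}\lambda_j\,h_j(a_j^\top s)\quad\text{on }\mathcal S,\qquad m\notin J,\quad |J|=M-D. \tag{6}$$

**Corollary 1.** *Let the criterion (2) be posed with any number $D$ of columns, $1\le D<M$. Then Theorem 1 holds with (4) replaced by $\widetilde K(\widetilde K+1)/2\ge M-D+1$.*

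**Proof.** Apply Step 1 to the $M-D+1$ rows indexed by $J\cup\{m\}$, for each of the finitely many possible pairs $(m,J)$. Then apply Step 2 to (6). That step needs only the coefficient of $h_m$ to be nonzero. ∎

The simplex experiment in [5] has $M=5$, $D=3$ and $\widetilde K=2$, and it succeeds although (4) fails. Lyu and Fu suggest that the reason is full Kruskal rank of $Q^\top$. Corollary 1 covers these dimensions without that assumption.

When $\mathcal S$ is open, equation (6) can be solved directly.

**Theorem 2 (Removal Without Derivatives).** *Suppose that $\mathcal S$ is open, that $2\le K<M$, and that every $K$ rows of $A$ are linearly independent. Let $D=M-K$. Then, for every solution of (2) with continuous $h_1,\dots,h_M$, each $h_m$ is affine on $I_m$ with nonzero slope.*

**Proof.** Fix $m$, and relabel the channels so that $J=[K]$ in (6). The variables $y_j=a_j^\top s$, $j\in[K]$, are linear coordinates on $\mathbb R^K$, so $y$ ranges over an open set. Write $a_m=\sum_{j\le K}\gamma_ja_j$. No $\gamma_j$ is zero, since otherwise $K$ rows of $A$ would be dependent. Equation (6) becomes

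$$h_m(\gamma^\top y)=\sum_{j=1}^K\lambda_j\,h_j(y_j).$$

Fix $t=\gamma^\top y\in I_m$. For small $\tau>0$, evaluate this equation at the four points

$$y+\frac{\tau}{2}\Big(\frac{\varepsilon\, e_1}{\gamma_1}+\frac{\eta\, e_2}{\gamma_2}\Big),\qquad \varepsilon,\eta\in\{-1,1\},$$

and add the results with weights $\varepsilon\eta$. Each term on the right is independent of $\varepsilon$ or of $\eta$, so it cancels. What remains is

$$h_m(t+\tau)-2h_m(t)+h_m(t-\tau)=0\qquad\text{for all sufficiently small }\tau>0. \tag{7}$$

Now take $t_0<t_1$ in $I_m$, and let $r$ be $h_m$ minus its chord on $[t_0,t_1]$. Then $r$ is continuous, vanishes at both ends, and satisfies (7) at interior points. If $\max r>0$, its largest maximizer $t$ is interior. There $r(t+\tau)<r(t)$ and $r(t-\tau)\le r(t)$, which contradicts (7). The same argument applies to $-r$, so $r=0$.

Thus $h_m$ is affine on every compact subinterval of $I_m$, and hence on $I_m$. Its slope is nonzero because it is injective. ∎

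Condition (4) with $M\ge2$ forces $K\ge2$, and the condition on the rows holds almost surely. Theorem 2 is therefore a second proof of [5, Theorem 1] under the open-domain assumption made there.

It also qualifies the remark in [5] that identifiability is lost once $M$ violates (4). Such a loss does occur for the single-equation criterion of [3, Theorem 3]. For the criterion (2), with an open support and $K\ge2$, it does not.

## 4 Conclusion

The identifiability theorem of Lyu and Fu follows from one observation: a quadratic form can be made to vanish on all rows of $A$ but one. Their dimension condition is the count of unknowns that provides this form. Eliminating channels first weakens the condition, and for open supports with $K\ge2$ it removes the bound on $M$.

Two matters lie outside this note. We do not revisit the finite-sample bound or the algorithm of [5]. We also make no claim about supports that are curved surfaces of lower dimension without enough free directions. These are excluded by the open-domain model of [5], and the differentiation step used there does not apply to them.

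## Supplementary Material

### A Feasibility of the Criterion (2)

Theorem 1 concerns arbitrary solutions of (2), and its proof does not use their existence. For completeness, we verify the observation of [5] that a solution exists almost surely.

Take $f_m=g_m^{-1}$, and let the columns of $Q_0$ be an orthonormal basis of $\mathcal N(A^\top)$. Almost surely, every $K$ rows of $A$ are independent. Since $M>K$, each row of $A$ is then a linear combination of the others, so no row of $Q_0$ is zero.

Let $R$ be a uniformly random $D\times D$ orthogonal matrix. Each entry of $Q_0R$ is the inner product of a nonzero vector with a uniformly random unit vector, so all entries are nonzero with probability one. For any such $R$, the matrix $Q=Q_0R$ satisfies every constraint in (2). ∎
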